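\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\title{Layerwise Scan Loses Only Logarithms:\\ Boltzmann Machines with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gibbs samplers for Restricted and Deep Boltzmann Machines are usually run one layer at a time. Guo, Kara and Zhang proved that on $n$ variables this is at most $n$ times slower than random updates, in relaxation time, and gave an exponentially slow example attaining that order. We show that the slowdown is at most $O(\log^5 T)$, where $T$ is the relaxation time of the random-update sampler. Hence the two samplers have the same cost up to polylogarithmic factors whenever either has polynomial relaxation time. Nothing is assumed about weights, biases or degrees. The bound extends to every pairwise Markov random field with a bounded alphabet and a bounded number of layers, hard constraints included. A family of examples shows that a factor $\log T$ is necessary.
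\end{abstract}

\maketitle

\section{Introduction}

A Gibbs sampler explores a distribution $\pi$ on $n$ variables by redrawing one variable at a time from its conditional law. The order of the updates is usually one of two kinds: (1) \emph{random update}, which picks a fresh uniform variable at every step; or (2) \emph{systematic scan}, which passes through all variables in a fixed order, one pass being an \emph{epoch}. Most convergence proofs concern the first, while most software uses the second. For Boltzmann machines the scan proceeds layer by layer, since the variables of a layer are conditionally independent and can be drawn in parallel.

\citet{GKZ} proved that for a bipartite distribution, the relaxation time of the layerwise scan, in epochs, is at most that of random updates, in steps. An epoch costs $n$ updates, so this allows a slowdown of order $n$, and they showed that such a slowdown occurs. In their example, however, both chains take exponential time, and their experiments on rapidly mixing models showed no comparable loss. This leaves the question of \emph{whether a layerwise scan can be polynomially slower on a model that random updates sample efficiently.}

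\subsection{Main results.}
For the relaxation time, we show that it cannot. Call a pairwise Markov random field \emph{$m$-layered} if its variables are split into $m$ layers with no interaction inside a layer (Definition~\ref{def:layered}). Restricted and Deep Boltzmann Machines have $m=2$. Let $P_{RU}$ be one step of the lazy random-update sampler, and let $P_{LS}$ be one epoch of the layerwise scan.

\begin{theorem}[{\bf Main Theorem}]\label{thm:main}
There is a universal constant $C$ with the following property. Let $\pi$ be an $m$-layered distribution on $n$ variables with $q$ values each, where $2\le m\le n$. If $P_{RU}$ is ergodic with relaxation time $T$, then $P_{LS}$ is ergodic and
\[
T_{rel}(P_{LS})\le m^{C}q\,\log^5(qT)\cdot\frac{T}{n}.
\]
\end{theorem}

The bound of \citet{GKZ} is $T_{rel}(P_{LS})\le T$, for $m=2$. For fixed $m,q$ and polynomial $T$, Theorem~\ref{thm:main} is smaller by a factor of order $n/\log^5 n$. It is then optimal up to logarithms on \emph{every} instance, because every scan has relaxation time at least $T/(4n)$ \citep[Corollary~3.1]{Kwon}. The older bound remains better when $\log T\gg n^{1/5}$.

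The paper makes the following contributions.
\begin{enumerate}
\item Section~\ref{sec:LS} proves Theorem~\ref{thm:main}. We do not assume that interactions are weak. We show instead that configurations with strong effective interactions are unstable under the scan, and that they can be cut out at polylogarithmic cost.
\item Example~\ref{ex:hardcore} has slowdown $\Omega(\log T)$. The best exponent of the logarithm therefore lies between $1$ and $5$.
\item Corollary~\ref{cor:mix} and Section~\ref{sec:ML} give the consequences for mixing times. For polynomially mixing models with $\log\pi_{\min}^{-1}=O(n)$, they establish a conjecture of \citet{GKZ} up to a polylogarithmic factor.
\end{enumerate}

\section{Related Work}

The closest work is that of \citet{GKZ}, described above. For arbitrary distributions and scan orders, \citet{RR} and \citet{HDMR} found polynomial separations between the two samplers. \citet{GM} proved that the slowdown in relaxation time is $O(n^2)$. This order is attained by the hard-core model on the complete graph, which has $T=O(n)$ \citep[Proposition~3.5]{Kwon}. That model has $m=n$, so some power of $m$ is necessary in Theorem~\ref{thm:main}.

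Better bounds are known on sparse graphs. If the maximum degree is $d$, the detectability lemma of \citet{AAV} gives a slowdown of $O(d^2)$. \citet{BR} prove this bound for Gibbs samplers, along with an entropy version. To our knowledge, the best previous bound for general bipartite models was thus $O(\min\{n,d^2\})$. Other analyses of the alternating scan restrict the model, assuming small weights \citep{Tosh}, spatial mixing \citep{BCSV}, or positive weights \citep{FGY}.

Several of our tools are borrowed. Lemma~\ref{lem:pair} is a discrete Bochner identity in the style of \citet{BCDP}. The random blocks in Lemma~\ref{lem:F} are inspired by the noise stability argument of \citet{Peres}. The iteration in Lemma~\ref{lem:B} follows the method of \citet{Agmon} for decay of eigenfunctions. The telescoping step in the proof of Theorem~\ref{thm:main} is standard, and appears for instance in \citet{GM}.

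\section{Preliminaries on Markov Chains}

Let $\pi$ be a distribution on $S^V$, where $|V|=n$ and $|S|=q$, and let $\Omega$ be its support. We assume $|\Omega|\ge2$. Expectations, inner products and norms of functions refer to $\pi$, and logarithms are natural. For a kernel $P$ preserving $\pi$, put
\[
T_{rel}(P):=\frac1{1-\rho(P)},\qquad \rho(P):=\max\{\|Pf\|:\E f=0,\ \|f\|=1\}.
\]
This agrees with the definition through $PP^*$ used by \citet{GKZ}. The mixing time $T_{mix}(P)$ is the number of steps needed to come within total variation distance $1/(2e)$ of $\pi$ from the worst start. With $\pi_{\min}=\min_{\sigma\in\Omega}\pi(\sigma)$, ergodic chains satisfy \citep[Theorems~2 and~3]{GKZ}
\begin{equation}\label{eq:mixrel}
T_{mix}(P)\le \log\Big(\frac{4e^2}{\pi_{\min}}\Big)T_{rel}(P),\qquad\text{and}\qquad T_{rel}(P)\le T_{mix}(P)+1\ \text{ if $P$ is reversible.}
\end{equation}

\subsection{Dirichlet Forms and the Spectral Gap}
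Updating the variable $v$ acts on functions as the conditional expectation $P_v$ given all other variables. This is an orthogonal projection. Define
\[
Q_v:=I-P_v,\qquad H:=\sum_vQ_v,\qquad \cE(f):=\langle f,Hf\rangle=\sum_v\|Q_vf\|^2 .
\]
The lazy random-update sampler is $P_{RU}=I-H/(2n)$. Its relaxation time is $T=2n/\gamma$, where $\gamma$ is the least eigenvalue of $H$ on mean-zero functions. Testing with a function of one variable shows that $\gamma\le1$.

For $k>0$ we use the smoothed Dirichlet form
\[
\cK_k(f):=\min_h\big\{\|f-h\|^2+\cE(h)/k\big\},
\]
which is nonincreasing in $k$. The minimizer is $h=k(k+H)^{-1}f$. It satisfies $\|h\|\le\|f\|$ and
\begin{equation}\label{eq:K}
\cK_k(f)=\frac{\|Hh\|^2}{k^2}+\frac{\cE(h)}k=\frac{\langle f,Hh\rangle}k=\langle f,H(k+H)^{-1}f\rangle .
\end{equation}

\subsection{Two Classical Inequalities}
The letter $C$ denotes a universal constant that may change from line to line.

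For a real random variable $Z$, let $\mathcal Q(Z,s)=\sup_x\Pr(x\le Z\le x+s)$. The Kolmogorov--Rogozin inequality \citep{Rogozin} states that for independent $Z_i$ and $0<s_i\le s$,
\[
\mathcal Q\Big(\sum_iZ_i,s\Big)\le Cs\Big(\sum_is_i^2\big(1-\mathcal Q(Z_i,s_i)\big)\Big)^{-1/2}.
\]
Suppose that $Z_i=\pm c_i$ with probability $d_i\le1/4$ each, and $Z_i=0$ otherwise. Discard the terms with $c_i=0$, and take $s=2t$ and $s_i=\min(t,|c_i|)/2$. This gives
\begin{equation}\label{eq:KR}
\Pr\Big(\Big|\sum_iZ_i\Big|\le t\Big)\le C\Big(\sum_id_i\min(1,c_i^2/t^2)\Big)^{-1/2}.
\end{equation}

The inequality of \citet{LT} states that $\tr(BAB)^L\le\tr(B^LA^LB^L)$ for positive semidefinite matrices $A,B$ and integers $L\ge1$.

\section{Layerwise Scan}\label{sec:LS}

\begin{definition}\label{def:layered}
Let $m\ge2$. The distribution $\pi$ is \emph{$m$-layered} if there is a partition $V=V_1\cup\dots\cup V_m$ and there are nonnegative factors with
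\[
\pi(\sigma)\propto\prod_v\psi_v(\sigma_v)\prod_{\{u,v\}}\psi_{uv}(\sigma_u,\sigma_v),
\]
where the second product runs over pairs in different layers.
\end{definition}

\begin{algorithm}[h]
\caption{One epoch of the layerwise scan}\label{alg:LS}
\begin{algorithmic}
\FOR{$a=1,\dots,m$}
\STATE Redraw each $\sigma_v$, $v\in V_a$, from its conditional law given the other layers.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The variables of $V_a$ are independent given the other layers. Hence $\Pi_a:=\prod_{v\in V_a}P_v$ is the conditional expectation given those layers, and Algorithm~\ref{alg:LS} has kernel $P_{LS}=\Pi_1\cdots\Pi_m$. For $m=2$ it is the alternating scan. Put
\[
\cE_a(f):=\sum_{v\in V_a}\|Q_vf\|^2,\qquad \cD(f):=\sum_{a=1}^m\|f-\Pi_af\|^2 .
\]
We write $A\lesssim B$ for $A\le m^CB$. Since $m\ge2$, this absorbs universal constants. Theorem~\ref{thm:main} will follow from the next inequality, which does not need ergodicity and allows empty layers.

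\begin{proposition}\label{prop:key}
There is a universal constant $c$ such that, for every $m$-layered $\pi$, every integer $L\ge\max(2,\log n)$, every $k\ge m^cqL^5$ and every $f$,
\[
\cK_k(f)\le m^c\,\cD^+(f),\qquad\text{where}\quad \cD^+(f):=\cD(f)+ne^{-L}\|f\|^2 .
\]
\end{proposition}

Two kinds of configuration stand in the way of a proof: those where some flip probability fluctuates rapidly, and those where a local interaction matrix has large norm. Lemmas~\ref{lem:F} and~\ref{lem:B} show that the mass of $f^2$ on them is $\lesssim\cD^+(f)$. Lemma~\ref{lem:cutoff} builds cutoff functions that remove them, and Lemma~\ref{lem:compare} compares the samplers on what remains.

\subsection{Boolean Models}
Until Section~\ref{sec:finish} we assume that $S=\{0,1\}$ and that all factors are positive. Then
\[
\pi(\sigma)\propto\exp\Big(\sum_{\{u,v\}}W_{uv}\sigma_u\sigma_v+\sum_vW_v\sigma_v\Big),
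\]
with arbitrary real weights, where $W_{uv}=W_{vu}$ vanishes if $u,v$ share a layer (including $u=v$). Let $\sigma^v$ be $\sigma$ with $v$ flipped, and let $\partial_vg=g|_{\sigma_v=1}-g|_{\sigma_v=0}$. Define
\[
p_v:=P_v\sigma_v,\quad \xi_v:=\sigma_v-p_v,\quad w_v:=|\xi_v|,\quad D_v:=p_v(1-p_v),\quad \omega_{uv}:=\min(1,|W_{uv}|).
\]
Thus $w_v$ is the probability that an update flips $v$. We have $D_v=w_v(1-w_v)$, $P_vw_v=2D_v$, and $\pi(\sigma)w_v(\sigma)=\pi(\sigma^v)w_v(\sigma^v)$. Also $Q_vg=\xi_v\partial_vg$, so
\[
\|Q_vg\|^2=\E[D_v(\partial_vg)^2]=\tfrac12\E[w_v(\partial_vg)^2]=\E\big[w_v\,(g(\sigma)-g(\sigma^v))_+^2\big].
\]
Differentiating the logistic function shows that
\begin{equation}\label{eq:flip}
\text{flipping $u\ne v$ changes each of $\log w_v$ and $\log D_v$ by at most $|W_{uv}|$.}
\end{equation}

The first kind of bad configuration is detected by
\[
t_v:=L+\log\frac1{w_v},\qquad \Lambda_{v,a}:=\sum_{u\in V_a}w_u\min\Big(1,\frac{W_{uv}^2}{t_v^2}\Big),\qquad \Lambda:=\max_{v,a}\Lambda_{v,a}.
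\]
Let $\Lambda_0=C_0L$, where the universal constant $C_0\ge1$ is fixed in the proof of Lemma~\ref{lem:F}. Put $F:=\{\Lambda>\Lambda_0\}$, and call $\sigma$ \emph{regular} if $\Lambda(\sigma)<2\Lambda_0$. The second kind is detected by the symmetric matrix $J=J(\sigma)$ and its operator norm:
\[
J_{uv}:=\sqrt{D_uD_v}\,W_{uv}\one\{|W_{uv}|\le1\},\qquad \kappa:=\|J\|_{op},\qquad B_k:=F\cup\{\kappa>k\}.
\]
Finally, let $R_{v,a}:=\sum_{u\in V_a}w_u\omega_{uv}^2$ and $R_v:=\sum_aR_{v,a}$.

\begin{lemma}\label{lem:R}
Fix $\sigma$ and $a$ such that $\Lambda_{v,a}\le2\Lambda_0$ for all $v$. Then $R_{v,a}\le CL^3$ whenever $w_v\ge n^{-3}$. Moreover, if $0\le\mu_v\le nw_v$ and $\sum_v\mu_v\le1$, then $\sum_v\mu_vR_{v,a}\le CL^3$.
\end{lemma}
\begin{proof}
We have $R_{v,a}\le t_v^2\Lambda_{v,a}$, and $t_v\le4L$ when $w_v\ge n^{-3}$. Every other $v$ has $\mu_vR_{v,a}\le n^{-2}\cdot n$.
\end{proof}

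\begin{lemma}\label{lem:F}
For every $f$ we have $\|f\one_F\|^2\lesssim\cD^+(f)$.
\end{lemma}
\begin{proof}
If a set $A$ satisfies $\Pi_a\one_A\le\delta$ everywhere, then writing $f=(f-\Pi_af)+\Pi_af$ gives
\begin{equation}\label{eq:rare}
\|f\one_A\|^2\le2\|f-\Pi_af\|^2+2\delta\|f\|^2 .
\end{equation}
Let $\ell_v=\log\frac{w_v}{1-w_v}$ and $U=\{\ell_v\ge L\text{ for some }v\}$. When $\ell_v\ge L$, the current value of $v$ has conditional probability at most $e^{-L}$. A union bound and \eqref{eq:rare}, applied in each layer, give $\|f\one_U\|^2\le2\cD^+(f)$.

Fix $a$ and put $r=32L$. Let $N$ be the kernel that selects each $u\in V_a$ independently with probability $1/r$ and redraws the selected variables. Let $F_a=\{\max_v\Lambda_{v,a}>\Lambda_0\}$. We claim that there is a set $A$ with
\begin{equation}\label{eq:push}
\Pi_a\one_A\le2ne^{-L},\qquad\text{and}\qquad N\one_U\ge1/64\ \text{ on }F_a\setminus A .
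\end{equation}
Assume this, and let $g=\Pi_af$. Since $N$ is self-adjoint and fixes $g^2$,
\[
\|g\one_{F_a\setminus A}\|^2\le64\,\E[g^2N\one_U]=64\|g\one_U\|^2 .
\]
Hence $\|f\one_{F_a\setminus A}\|\le9\|f-g\|+8\|f\one_U\|$. Applying \eqref{eq:rare} to $A$ and summing over $a$ proves the lemma.

To prove \eqref{eq:push}, fix $v\notin V_a$ and condition on the variables outside $V_a$. The $\sigma_u$ with $u\in V_a$ are now independent, their variances $D_u$ are constants, and $\ell_v=\text{const}\pm\sum_uW_{uv}\sigma_u$. Let $C_1$ be a large universal constant, let $C_0=4C_1+1$, and put
\[
\alpha_u(t)=\min(1,W_{uv}^2/t^2),\qquad t^*=\min\Big\{t\ge1:\sum_{u\in V_a}D_u\alpha_u(t)\le C_1L\Big\}.
\]
We define two exceptional events, each of conditional probability at most $e^{-L}$.

The first is that $Y:=\sum_uw_u\alpha_u(t^*)$ exceeds $\Lambda_0$. The terms of $Y$ are independent, lie in $[0,1]$, and have total mean at most $2C_1L$. So $\E e^Y\le e^{4C_1L}$, and Markov's inequality gives the bound.

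The second is needed only if $t^*>1$, in which case $\sum_uD_u\alpha_u(t^*)=C_1L$. Let $s(\sigma)$ be the probability that a step of $N$ from $\sigma$ raises $\ell_v$ by more than $t^*$. The event is $\{s<1/64\}$.

To bound its probability, throw the variables of $V_a$ independently and uniformly into $r$ blocks. For a block $B$, the sum $\sum_{u\in B}D_u\alpha_u(t^*)$ has mean $C_1/32$ and variance at most $C_1/32$. Call $B$ \emph{rich} if this sum is at least $C_1/64$. For large $C_1$, Chebyshev's inequality shows that $B$ is rich with probability at least $3/4$. So with probability at least $1/2$ the partition is \emph{good}, meaning that at least $r/2$ blocks are rich.

Let $s_B(\sigma)$ be the probability that redrawing $B$ raises $\ell_v$ by more than $t^*$. For a fixed partition the $s_B$ are independent, as $s_B$ depends only on $\sigma|_B$. When $\sigma|_B$ is itself random, the change in $\ell_v$ is a symmetric sum of the form in \eqref{eq:KR}, with $c_u=W_{uv}$ and $d_u=D_u$. For large $C_1$, every rich block therefore has $\E s_B\ge1/4$. Since $e^{-x}\le1-x/2$ on $[0,1]$, every good partition satisfies $\E\exp(-\sum_Bs_B)\le e^{-r/16}$.

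Now $rs$ is the average of $\sum_Bs_B$ over all partitions, so $2rs$ is at least its average over good partitions. Jensen's inequality gives $\E e^{-2rs}\le e^{-r/16}$. Therefore $\Pr(s<1/64)\le e^{-r/32}=e^{-L}$.

Let $A$ be the union of the exceptional events over all $v$. Suppose that $\sigma\notin A$ and $\Lambda_{v,a}(\sigma)>\Lambda_0$. Then $v\notin V_a$ and $\sum_uw_u\alpha_u(t_v)>Y$, so $t^*>t_v>1$. Also $\ell_v\ge\log w_v=L-t_v$. Raising $\ell_v$ by more than $t^*$ therefore leads into $U$, and \eqref{eq:push} follows.
\end{proof}

\subsection{Cutoff Functions}
The bad sets may be entered at a very high rate. We will only need to control how fast they are left, which is measured by the one-sided gradient
\[
\Gamma\phi(\sigma):=\sum_uw_u(\sigma)\,(\phi(\sigma)-\phi(\sigma^u))_+^2 .
\]
For $k\ge1$ define
\[
\bar\Lambda:=\min\Big(1,\frac{\Lambda}{2\Lambda_0}\Big),\qquad \phi_\infty:=(2\bar\Lambda-1)_+,\qquad \phi_k:=\max\Big\{\phi_\infty,\ \min\big(1,L(\kappa/k-1)_+\big)\Big\}.
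\]
Then $\{\phi_\infty>0\}=F$ and $\{\phi_k>0\}=B_k$. If $\phi_k(\sigma)<1$, then $\sigma$ is regular and $\kappa(\sigma)\le2k$.

Let $J^u$ be defined like $J$, with each $D_v$ replaced by $\min(D_v(\sigma),D_v(\sigma^u))$. This matrix is the same at $\sigma$ and $\sigma^u$. By \eqref{eq:flip},
\begin{equation}\label{eq:Ju}
J^u=(I-\Delta)J(I-\Delta)\quad\text{for a diagonal $\Delta$ with }0\le\Delta_{vv}\le\omega_{uv}.
\end{equation}

\begin{lemma}\label{lem:cutoff}
For $1\le k\le\infty$ we have $\Gamma\phi_k\lesssim L^5$ everywhere.
\end{lemma}
\begin{proof}
We first show that $\Gamma\bar\Lambda\lesssim L^3$, which settles $k=\infty$. Fix $\sigma$ and $a$, and consider the contribution of the flips $u\in V_a$.

\emph{Case 1: $\Lambda_{v,a}\ge2\Lambda_0$ for some $v$.} Then $v\notin V_a$. By continuity there is $t\ge t_v$ such that $\sum_{u\in V_a}w_u\min(1,x_u^2)=2\Lambda_0$, where $x_u=|W_{uv}|/t$. Flipping $u\in V_a$ leaves the other flip probabilities in $V_a$ unchanged, and $t_v(\sigma^u)\le t(1+x_u)$ by \eqref{eq:flip}. Hence
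\[
\Lambda_{v,a}(\sigma^u)\ge(1+x_u)^{-2}\big(2\Lambda_0-\min(1,x_u^2)\big)\ge2\Lambda_0(1-3x_u).
\]
So $\bar\Lambda$ drops by at most $3\min(1,x_u)$, and the contribution is at most $18\Lambda_0$.

\emph{Case 2: $\Lambda_{v,a}<2\Lambda_0$ for all $v$.} Choose $v,b$ with $\Lambda=\Lambda_{v,b}=\sum_{z\in V_b}c_z$, where $c_z=w_z\min(1,W_{zv}^2/t_v^2)$. By \eqref{eq:flip}, $c_z(\sigma^u)\ge(1-\beta_{uz})c_z$, where
\[
\beta_{uz}:=\omega_{uz}+2\min(1,|W_{uv}|/t_v)+\one\{u\in\{v,z\}\}.
\]
Thus $\bar\Lambda$ drops by at most $\sum_z\mu_z\beta_{uz}$, where $\mu_z=c_z/\max(\Lambda,2\Lambda_0)$. We have $\sum_z\mu_z\le1$ and $\mu_z\le w_z$. By Cauchy--Schwarz and Lemma~\ref{lem:R}, the contribution is at most
\[
\sum_z\mu_z\sum_{u\in V_a}w_u\beta_{uz}^2\le3\sum_z\mu_z(R_{z,a}+4\Lambda_{v,a}+2)\le CL^3 .
\]

Now let $k<\infty$. If $\phi_k(\sigma)=\phi_\infty(\sigma)$, then $\Gamma\phi_k(\sigma)\le\Gamma\phi_\infty(\sigma)$. Otherwise $\sigma$ is regular and $\kappa>k\ge1$. Let $x$ be a unit eigenvector of $J$ with eigenvalue $\pm\kappa$. Then $x_v^2\le(Jx)_v^2\le nw_v$. Using \eqref{eq:Ju} first at $\sigma^u$ and then at $\sigma$,
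\[
\kappa(\sigma^u)\ge\|J^u\|_{op}\ge|x^\top J^ux|\ge\kappa\,(1-2|\Delta x|).
\]
Multiplying $\kappa$ by $1-\varepsilon$ lowers $\min(1,L(\kappa/k-1)_+)$ by at most $2L\varepsilon$. Hence $\Gamma\phi_k(\sigma)\le16L^2\sum_vx_v^2R_v\lesssim L^5$, by Lemma~\ref{lem:R}.
\end{proof}

Given $\chi=1-\phi_k$, put $\chi_v(\sigma):=\max(\chi(\sigma),\chi(\sigma^v))$. This function does not depend on $\sigma_v$, and
\begin{equation}\label{eq:chi}
\sum_vw_v(\chi_v-\chi)^2=\Gamma\phi_k\lesssim L^5 .
\end{equation}

\begin{lemma}\label{lem:schur}
Let $\chi=1-\phi_k$ with $1\le k\le\infty$, and suppose that $|\theta_v|\le\chi_v|\eta_v|$ for all $v$. Then, pointwise,
\[
\sum_{u,v}w_uw_v\omega_{uv}^2|\theta_u\theta_v|\lesssim L^5\sum_vw_v\eta_v^2 .
\]
Where $\chi=0$, the same bound holds without the factor $\omega_{uv}^2$.
\end{lemma}
\begin{proof}
Where $\chi=0$, Cauchy--Schwarz and \eqref{eq:chi} give $(\sum_vw_v|\theta_v|)^2\lesssim L^5\sum_vw_v\eta_v^2$. Elsewhere $\sigma$ is regular. Let $A=\{v:w_v\ge n^{-3}\}$. Pairs inside $A$ contribute at most $\sum_{v\in A}w_v\eta_v^2R_v$, and Lemma~\ref{lem:R} applies. The other pairs contribute at most
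\[
2\Big(\sum_{v\notin A}w_v|\eta_v|\Big)\Big(\sum_vw_v|\eta_v|\Big)\le2\sqrt{n^{-2}\cdot n}\,\sum_vw_v\eta_v^2 .\qedhere
\]
\end{proof}

\subsection{Comparison Away from the Bad Set}
A \emph{field} is a family of functions $(\theta_v)_{v\in V}$ such that $\theta_v$ does not depend on $\sigma_v$. Call a pair $u\ne v$ \emph{weak} if $|W_{uv}|\le1$. Fixing all variables outside a pair leaves four configurations, which we call \emph{corners}. We write $\pi_\tau$ for the conditional probability of the corner $\tau$.

\begin{lemma}\label{lem:pair}
Let $\nu_{uv}=(\sum_\tau1/\pi_\tau)^{-1}$ for weak pairs, and $\nu_{uv}=0$ otherwise. For every field and all $u\ne v$,
\begin{equation}\label{eq:pair}
\E[\xi_u\theta_u\,\xi_v\theta_v]=\E[\nu_{uv}\,\partial_v\theta_u\,\partial_u\theta_v]-\E\big[(\sqrt{D_uD_v}\,J_{uv}+e_{uv})\theta_u\theta_v\big],
\end{equation}
where $|e_{uv}|\le Cw_uw_v\omega_{uv}^2$. At each corner $\tau$ we have $\nu_{uv}\le C\pi_\tau w_uw_v$ and $\nu_{uv}\le CD_uD_v$.
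\end{lemma}
\begin{proof}
If the pair is not weak, take $e_{uv}=-\xi_u\xi_v$. Otherwise let $W=W_{uv}$ and fix a corner $\tau$. Let $\varepsilon=(-1)^{\tau_u+\tau_v}$, so that $\xi_u\xi_v=\varepsilon w_uw_v$. With $o_u=w_u/(1-w_u)$, the other three corners have probabilities $\pi_\tau o_u$, $\pi_\tau o_v$ and $\pi_\tau e^{\varepsilon W}o_uo_v$. It follows that $\pi_\tau\le e(1-w_u)(1-w_v)$ and
\[
\frac{\nu_{uv}}{\pi_\tau}=\frac{w_uw_v}{r},\qquad r:=1+(e^{-\varepsilon W}-1)(1-w_u)(1-w_v)\in[e^{-|W|},e^{|W|}].
\]
This gives the two bounds on $\nu_{uv}$. It also gives
\[
\xi_u\xi_v-\frac{\varepsilon\nu_{uv}}{\pi_\tau}=\frac{\varepsilon(e^{-\varepsilon W}-1)}{r}D_uD_v=-(W+O(W^2))D_uD_v .
\]
Multiply by $\pi_\tau\theta_u\theta_v$ and sum over the corners, using $\sum_\tau\varepsilon\,\theta_u\theta_v=\partial_v\theta_u\,\partial_u\theta_v$. Then average over the other variables.
\end{proof}

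\begin{lemma}\label{lem:compare}
For $k\ge L^5$ and all functions $f,g_1,\dots,g_m$,
\[
\cK_k(f)\lesssim\|f\one_{B_k}\|^2+\sum_a\big(\|f-g_a\|^2+\cE_a(g_a)/k\big).
\]
\end{lemma}
\begin{proof}
Let $K=\cK_k(f)$ and let $h$ be the minimizer. By \eqref{eq:K}, $\|Hh\|^2\le k^2K$ and $\cE(h)\le kK$. Put
\[
\chi=1-\phi_k,\qquad\theta_v=\chi_v\partial_vh,\qquad X_a=\sum_{v\in V_a}\xi_v\theta_v,\qquad X=\sum_aX_a .
\]
Then $\theta$ is a field and $X=\chi Hh+\sum_v\xi_v(\chi_v-\chi)\partial_vh$. Hence $X=Hh$ outside $B_k$. By Cauchy--Schwarz and \eqref{eq:chi}, $\|X\|^2\lesssim\|Hh\|^2+L^5\cE(h)\lesssim k^2K$.

The main step is to prove the same bound for each layer separately:
\begin{equation}\label{eq:layers}
\sum_a\|X_a\|^2\lesssim k^2K .
\end{equation}
The left side equals $\|X\|^2-\sum\E[\xi_u\theta_u\xi_v\theta_v]$, where the sum runs over ordered pairs in different layers. We expand by \eqref{eq:pair} and bound the three kinds of term.

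By Lemma~\ref{lem:schur} with $\eta_v=\partial_vh$, the $e_{uv}$ terms total $\lesssim L^5\cE(h)$. Next consider the $J_{uv}$ terms. Where $\chi>0$ we have $\kappa\le2k$, so their sum is at most $2k\sum_vD_v(\partial_vh)^2$. Where $\chi=0$ we use $\sqrt{D_uD_v}|J_{uv}|\le w_uw_v$ and the last part of Lemma~\ref{lem:schur}. These terms therefore total $\lesssim k\cE(h)$.

For the $\nu_{uv}$ terms, fix a weak pair and the variables outside it. Let $\tau$ be a corner at which $\chi$ is largest, and put $s=\chi(\tau)\partial_u\partial_vh$. We have $\chi_u(\tau)=\chi(\tau)=\chi_v(\tau^v)$ and $\chi(\tau^v)\le\chi_u(\tau^v)\le\chi(\tau)$. Hence
\[
|\partial_v\theta_u-s|\le(\chi_v-\chi)(\tau^v)\,|\partial_uh(\tau^v)|,
\]
and likewise with $u,v$ exchanged. Now use $-xy\le\frac12(x-s)^2+\frac12(y-s)^2$, together with the first bound on $\nu_{uv}$ at the corners $\tau^v$ and $\tau^u$. This gives
\[
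-\sum\E[\nu_{uv}\partial_v\theta_u\partial_u\theta_v]\le C\,\E\Big[\sum_vw_v(\chi_v-\chi)^2\sum_uw_u(\partial_uh)^2\Big]\lesssim L^5\cE(h),
\]
and \eqref{eq:layers} follows.

Finally, $\xi_v\theta_v$ lies in the range of $Q_v$, and $|\xi_v\theta_v|\le|Q_vh|$. So $\langle g_a,X_a\rangle\le\sqrt{\cE_a(g_a)\cE(h)}$. By \eqref{eq:K} and \eqref{eq:layers},
\begin{align*}
kK&=\langle f,Hh-X\rangle+\sum_a\big(\langle f-g_a,X_a\rangle+\langle g_a,X_a\rangle\big)\\
&\lesssim k\sqrt K\,\Big(\|f\one_{B_k}\|+\sum_a\big(\|f-g_a\|+\sqrt{\cE_a(g_a)/k}\big)\Big).
\end{align*}
If $K>0$, divide by $k\sqrt K$ and square.
\end{proof}

\subsection{Strong Interactions Are Unstable}
It remains to control the set where $\kappa$ is large. We now read \eqref{eq:pair} in the other direction, as a bound on $J$.

\begin{lemma}\label{lem:vector}
Let $\chi=1-\phi_\infty$, let $y:\Omega\to\mathbb R^V$, and let $z=\chi y$. Then
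\[
|\E[z^\top Jz]|\lesssim Y+L^5\,\E|y|^2,\qquad\text{where}\quad Y:=\sum_u\big(\cE(z_u)+\E[R_uz_u^2]\big).
\]
\end{lemma}
\begin{proof}
Define the field $\theta_v=D_v^{-1/2}P_vz_v$. We first show that
\begin{equation}\label{eq:errors}
\sum_{u\ne v}\E[\nu_{uv}(\partial_v\theta_u)^2]\le CY,\qquad \sum_{u\ne v}\big|\E[J_{uv}(z_uz_v-P_uz_u\,P_vz_v)]\big|\le CY .
\end{equation}
Only weak pairs contribute. Fix one, write $W=W_{uv}$, and condition on the other variables. Norms and inner products refer to the four corners until \eqref{eq:errors} is proved. By \eqref{eq:flip}, $D_u$ and $D_v$ are within a factor $e^{|W|}$ of their maxima $d_u$ and $d_v$. Put $\alpha_v(g)=\|Q_vg\|+|W|\sqrt{d_v}\|g\|$. We use two estimates, and their versions with $u,v$ exchanged.
\begin{enumerate}
\item[(i)] If $|c|\le c_*$ and $|\partial_vc|\le C|W|c_*$, then $\|Q_v(cg)\|\le Cc_*\alpha_v(g)$. This follows from $Q_v(cg)=Q_v(c\,Q_vg)+(P_vg)\xi_v\partial_vc$.
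\item[(ii)] We have $\alpha_v(P_ug)\le C\alpha_v(g)$. Indeed, $Q_vP_ug=Q_vP_uQ_vg+\xi_v(\partial_vp_u)(\partial_uP_vg)$. In the last term, $|\partial_vp_u|\le C|W|d_u$ and $\sqrt{d_u}|\partial_uP_vg|\le C\|Q_uP_vg\|\le C\|g\|$.
\end{enumerate}
Taking $c=D_u^{-1/2}$ and using $\nu_{uv}\le CD_uD_v$, we get
\[
\nu_{uv}(\partial_v\theta_u)^2\le Cd_u\|Q_v\theta_u\|^2\le C\alpha_v(z_u)^2 .
\]
The conditional mean of $J_{uv}(z_uz_v-P_uz_u\,P_vz_v)$ is
\[
\langle z_u,Q_u(J_{uv}z_v)\rangle+\langle Q_v(J_{uv}P_uz_u),z_v\rangle .
\]
Taking $c=J_{uv}$ and $c_*=|W|\sqrt{d_ud_v}$ bounds its absolute value by $C\alpha_v(z_u)\alpha_u(z_v)$. The sum of $\E\,\alpha_v(z_u)^2$ over weak pairs is at most $CY$, because $d_v\le ew_v$. This proves \eqref{eq:errors}.

Let $X_a=\sum_{v\in V_a}\xi_v\theta_v$. Inside a layer $J_{uv}=e_{uv}=0$, and $\|\xi_v\theta_v\|=\|P_vz_v\|$. So \eqref{eq:pair} and \eqref{eq:errors} give $\sum_a\|X_a\|^2\le\E|y|^2+CY$. Summing \eqref{eq:pair} over ordered pairs in different layers gives
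\[
\sum\E[J_{uv}\,P_uz_u\,P_vz_v]=-\sum_{a\ne b}\langle X_a,X_b\rangle+\sum\E[\nu_{uv}\partial_v\theta_u\partial_u\theta_v]-\sum\E[e_{uv}\theta_u\theta_v].
\]
The left side is within $CY$ of $\E[z^\top Jz]$. The first two terms on the right are $\lesssim\E|y|^2+Y$ in absolute value. For the third, apply Lemma~\ref{lem:schur} with $\eta_v=D_v^{-1/2}P_v|y_v|$, noting that $\E\sum_vw_v\eta_v^2\le2\E|y|^2$.
\end{proof}

We would like to take $y$ to be a top eigenvector of $J(\sigma)$, but eigenvectors can vary wildly with $\sigma$. A high power of $J$ is a stable substitute. Write $J=J_+-J_-$ for the spectral decomposition into positive and negative parts, and put
\[
Z:=1+\tr J^{2L},\qquad M(J):=Z^{-1/2}\,(1,J_+^L,J_-^L),\qquad \mu_v:=(J^{2L})_{vv}/Z .
\]
Thus $M(J)$ is a unit vector, where matrices carry the Frobenius norm $|\cdot|$.

\begin{lemma}\label{lem:matrix}
Let $J$ be symmetric and let $J'=GJG$, where $G=I-\Delta$ and $\Delta$ is diagonal with entries in $[0,1]$. Then $|M(J)-M(J')|^2\le CL^2\sum_v\mu_v\Delta_{vv}^2$.
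\end{lemma}
\begin{proof}
A nonnegative, convex, differentiable function $\varphi$ satisfies
\[
(\varphi(y)-\varphi(x))^2\le\varphi(y)^2-\varphi(x)^2-2\varphi(x)\varphi'(x)(y-x).
\]
Add these inequalities for $\varphi(x)=x_+^L$ and $\varphi(x)=x_-^L$. As in Klein's trace inequality, let $x$ and $y$ run over the eigenvalues of $J$ and $J'$, weighted by the squared inner products of the eigenvectors. We obtain
\begin{align*}
\sum_\pm|(J'_\pm)^L-J_\pm^L|^2&\le\tr(J')^{2L}-\tr J^{2L}-2L\tr\big(J^{2L-1}(J'-J)\big)\\
&=\tr(J')^{2L}-\tr J^{2L}+4L\tr(J^{2L}\Delta)-2L\tr(J^{2L-1}\Delta J\Delta).
\end{align*}
H\"older's inequality for Schatten norms and the Lieb--Thirring inequality give
\[
\tr(J')^{2L}=\tr(G^2J)^{2L}\le\tr(G^2J^2G^2)^L\le\tr(G^{4L}J^{2L}).
\]
Young's inequality, applied in an eigenbasis of $J$, gives $|\tr(J^{2L-1}\Delta J\Delta)|\le\tr(J^{2L}\Delta^2)$. Since $(1-x)^{4L}-1+4Lx\le8L^2x^2$ on $[0,1]$, the total is at most $10L^2\tr(J^{2L}\Delta^2)$. To normalize, use $\big|x/|x|-y/|y|\big|\le2|x-y|/|x|$.
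\end{proof}

\begin{lemma}\label{lem:hardy}
For every $g$ we have $\E[\kappa g^2\one_{F^c}]\lesssim\cE(g)+L^5\|g\|^2$.
\end{lemma}
\begin{proof}
Let $\chi=1-\phi_\infty$ and $\tilde g=\chi g$. If $\chi(\sigma)\le\chi(\sigma^u)$, then $|\partial_u\tilde g|\le|\partial_ug|+|g|(\chi_u-\chi)$ at $\sigma$. So \eqref{eq:chi} gives $\cE(\tilde g)\lesssim\cE(g)+L^5\|g\|^2$.

We have $\sum_v\mu_v\le1$ and $\mu_v\le\kappa^{2L-2}(J^2)_{vv}/(1+\kappa^{2L})\le nw_v$. By Lemma~\ref{lem:R}, $\sum_v\mu_vR_v\lesssim L^3$ wherever $\tilde g\ne0$. Write $M=M(J(\sigma))$, and let primes denote values at $\sigma^u$. Then
\[
\tilde gM-\tilde g'M'=\tilde g\,(M-M(J^u))+(\tilde g-\tilde g')M(J^u)+\tilde g'\,(M(J^u)-M').
\]
Extend $\cE$ to vector-valued functions by summing over coordinates. By reversibility, \eqref{eq:Ju} and Lemma~\ref{lem:matrix},
\[
\cE(\tilde gM)\le3\cE(\tilde g)+CL^2\,\E\Big[\tilde g^2\sum_v\mu_vR_v\Big]\lesssim\cE(g)+L^5\|g\|^2 .
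\]
Apply Lemma~\ref{lem:vector} to each column $y$ of $gJ_+^L/\sqrt Z$ and of $gJ_-^L/\sqrt Z$, and add the results:
\[
\E\Big[\tilde g^2\,\frac{\tr|J|^{2L+1}}Z\Big]\lesssim\cE(\tilde gM)+\E\Big[\tilde g^2\sum_v\mu_vR_v\Big]+L^5\|g\|^2\lesssim\cE(g)+L^5\|g\|^2 .
\]
Here $|J|=J_++J_-$. If $\kappa\ge1$, the power mean inequality and $L\ge\log n$ give
\[
\tr|J|^{2L+1}\ge n^{-1/(2L)}(\tr J^{2L})^{1+1/(2L)}\ge\kappa Z/4 .
\]
Points with $\kappa<1$ contribute at most $\|g\|^2$. Since $\tilde g=g$ on $F^c$, the lemma follows.
\end{proof}

Lemma~\ref{lem:hardy} says that \emph{random updates} leave the region $\kappa\approx k$ at a rate of order $k$. Lemma~\ref{lem:compare} says that the scan loses a factor of order $k$ there. The two effects cancel, and this gives the last estimate we need.

\begin{lemma}\label{lem:B}
There is $k_0=m^CL^5$ such that $\|f\one_{B_{3k_0}}\|^2\lesssim\cD^+(f)$ for every $f$.
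\end{lemma}
\begin{proof}
Let $k\ge k_0$, and let $y$ be a function vanishing outside $F^c\cap\{k<\kappa\le4k\}$. Let $h$ be the minimizer for $\cK_{4k}(y)$. By Lemma~\ref{lem:hardy} and $\|h\|\le\|y\|$,
\[
\|y\|^2\le2\|y-h\|^2+\frac2k\E[\kappa h^2\one_{F^c}]\lesssim\cK_{4k}(y)+\frac{L^5}k\|y\|^2 .
\]
If the exponent in $k_0$ is large enough, the last term can be absorbed. As $y$ vanishes on $B_{4k}$, Lemma~\ref{lem:compare} then gives, for any $g_1,\dots,g_m$,
\begin{equation}\label{eq:local}
\|y\|^2\lesssim\sum_a\big(\|y-g_a\|^2+\cE_a(g_a)/k\big).
\end{equation}

Write $\beta(k)=\|f\one_{B_k}\|^2$. For $j\ge0$ let $\zeta_j=\phi_{2^jk}-\phi_{2^{j+1}k}\ge0$, so that $\sum_j\zeta_j=\phi_k-\phi_\infty\le1$. On $F^c$, the function $\zeta_j$ vanishes unless $2^jk<\kappa<4\cdot2^jk$, so at most two of them are nonzero at any point. On $F^c\cap\{\kappa>(1+1/L)k\}$ they sum to $1$, so $\sum_j\zeta_j^2\ge1/2$ there.

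Apply \eqref{eq:local} at level $2^jk$, with $y=\zeta_jf\one_{F^c}$ and $g_a=\zeta_j\Pi_af$. We have
\[
\|y-g_a\|\le\|\zeta_j(f-\Pi_af)\|+\|\zeta_jf\one_F\| .
\]
The function $\Pi_af$ does not depend on the variables of $V_a$, and $\Gamma\phi_{2^jk}$ vanishes outside $B_k$. So Lemma~\ref{lem:cutoff} gives
\[
\cE_a(g_a)\le2\E\big[(\Pi_af)^2(\Gamma\phi_{2^jk}+\Gamma\phi_{2^{j+1}k})\big]\lesssim L^5\big(\beta(k)+\cD(f)\big).
\]
Sum over $j$, using $\sum_j\zeta_j^2\le1$ and Lemma~\ref{lem:F}. The result is
\[
\beta\big((1+1/L)k\big)\lesssim\cD^+(f)+\frac{L^5}k\beta(k).
\]
Enlarge the exponent in $k_0$ so that the coefficient of $\beta(k)$, including the implied constant, is at most $1/e$. Iterating $L$ times from $k_0$ gives $\beta(3k_0)\lesssim\cD^+(f)+e^{-L}\|f\|^2$.
\end{proof}

\subsection{Completing the Proof}\label{sec:finish}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\emph{Boolean variables, positive factors.} Put $k=3k_0$. Lemma~\ref{lem:compare} with $g_a=\Pi_af$, together with Lemma~\ref{lem:B}, gives $\cK_k(f)\lesssim\cD^+(f)$.

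\emph{General alphabet, positive factors.} Identify $S$ with $\mathbb Z_q$. For $s\in\mathbb Z_q$, the classes $\{x,s-x\}$ partition $S$ into pairs and singletons. Let $I-Q_{v,s}$ be the conditional expectation given the class of $\sigma_v$ and all other variables. Two distinct values form a class for exactly one $s$. If their conditional probabilities are $p$ and $p'$, the corresponding squared difference has weight $pp'$ in $\|Q_vh\|^2$ and weight $pp'/(p+p')$ in $\|Q_{v,s}h\|^2$. Hence
\begin{equation}\label{eq:match}
\|Q_vh\|^2\le\sum_s\|Q_{v,s}h\|^2 .
\end{equation}
For $\mathbf s\in\mathbb Z_q^V$, and with $k=3k_0$ as before, define
\[
\Psi_{\mathbf s}(h)=\|f-h\|^2+\frac1k\sum_v\|Q_{v,s_v}h\|^2,\qquad \Phi(\mathbf s)=\min_h\Psi_{\mathbf s}(h).
\]
Given the classes of all variables, $\pi$ is a positive Boolean $m$-layered distribution on at most $n$ variables. The quantity $\Phi(\mathbf s)$ is the average of $\cK_k(f)$ over these conditional distributions. Further conditioning can only decrease the expected conditional variances that make up $\cD(f)$. So the Boolean case gives $\Phi(\mathbf s)\lesssim\cD^+(f)$.

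Choose $\mathbf s$ to maximize $\Phi$, and let $h$ minimize $\Psi_{\mathbf s}$. Let $\mathbf s'$ differ from $\mathbf s$ only at $v$, and write $Q=Q_{v,s_v}$ and $Q'=Q_{v,s'_v}$. Expanding the quadratic $\Psi_{\mathbf s}$ at its minimum gives, for every $z$,
\begin{align*}
\Psi_{\mathbf s'}(h+z)&\ge\Phi(\mathbf s)+\|z\|^2+\tfrac1k\big(\|Qz\|^2-\|Q(h+z)\|^2+\|Q'(h+z)\|^2\big)\\
&\ge\Phi(\mathbf s)+\big(1-\tfrac2k\big)\|z\|^2+\tfrac1k\big(\tfrac12\|Q'h\|^2-2\|Qh\|^2\big).
\end{align*}
Since $k\ge2$ and $\Phi(\mathbf s')\le\Phi(\mathbf s)$, we must have $\|Q'h\|^2\le4\|Qh\|^2$. By \eqref{eq:match}, $\cE(h)\le4q\sum_v\|Q_{v,s_v}h\|^2$. Therefore $\cK_{4qk}(f)\le\Phi(\mathbf s)\lesssim\cD^+(f)$.

\emph{Hard constraints.} Replace every zero value of a factor by $\varepsilon>0$, and extend $f$ by zero outside $\Omega$. The inequality just proved is uniform in $\varepsilon$. As $\varepsilon\to0$ the distributions converge to $\pi$, and $\cD^+(f)$ converges to its value under $\pi$. The objective defining $\cK_k(f)$ is a nonnegative combination of squares. Drop the terms that involve a configuration outside $\Omega$. The remaining coefficients converge to the positive coefficients for $\pi$. So the perturbed value of $\cK_k(f)$ is at least $1-o(1)$ times its value under $\pi$, and the inequality passes to the limit.
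\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each update keeps the current value with positive probability. An epoch can therefore stand still or carry out any single move of $P_{RU}$, which proves ergodicity.

Let $\rho=\rho(P_{LS})$, attained by a mean-zero $f$ with $\|f\|=1$. Put $f_{m+1}=f$ and $f_a=\Pi_af_{a+1}$. By Pythagoras, $\sum_a\|f_{a+1}-f_a\|^2=1-\rho^2$. As $f_a$ lies in the range of $\Pi_a$,
\[
\|f-\Pi_af\|^2\le\|f-f_a\|^2\le m(1-\rho^2).
\]
Hence $\cD(f)\le2m^2(1-\rho)$. Let $k=m^cqL^5$. By \eqref{eq:K}, $\gamma\le1$ and Proposition~\ref{prop:key},
\[
\frac n{kT}=\frac\gamma{2k}\le\frac\gamma{k+\gamma}\le\cK_k(f)\le2m^{c+2}(1-\rho)+m^cne^{-L}.
\]
Since $m\le n\le T$, we can choose $L=\lceil C\log(qT)\rceil$ so that $e^L\ge2m^{2c}qL^5T$. The last term is then at most $n/(2kT)$, and so $(1-\rho)^{-1}\le4m^{2c+2}qL^5\,T/n$.
\end{proof}

\begin{remark}
Applied to an arbitrary $f$, the same computation gives $\Var f\lesssim q\log^5(qT)\,\gamma^{-1}\cD(f)$. Thus approximate tensorization of variance over single variables implies factorization over layers, with no dependence on degrees or marginals.
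\end{remark}

Combining Theorem~\ref{thm:main} with \eqref{eq:mixrel} gives a comparison of mixing times.

\begin{corollary}\label{cor:mix}
In the setting of Theorem~\ref{thm:main}, let $T'=T_{mix}(P_{RU})+1$. Then
\[
T_{mix}(P_{LS})\le m^Cq\,\log^5(qT')\cdot\frac{\log(4e^2/\pi_{\min})}{n}\cdot T' .
\]
\end{corollary}

Some logarithmic loss in Theorem~\ref{thm:main} is unavoidable. To see this, we add a fugacity to the example of \citet{GKZ}.

\begin{example}\label{ex:hardcore}
Let $n=2r\ge4$. Give each independent set $A$ of $K_{r,r}$ the weight $\lambda^{|A|}$, where $0<\lambda\le1$, and let $Z=(1+\lambda)^r$. Let $f_a$ indicate that side $a$ is nonempty. Then $P_{LS}f_1=(1-1/Z)(1-f_2)$ and $\Var f_1=\Var f_2$. Hence $T_{rel}(P_{LS})\ge Z$.

For random updates, note that $\Omega$ consists of two cubes glued at $\emptyset$. On each cube, $\pi$ is proportional to a product measure $\mu$. In the orthonormal Fourier basis of $\mu$,
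\[
h(\emptyset)-\E_\mu h=\sum_{A\ne\emptyset}\hat h(A)(-\sqrt\lambda)^{|A|},\qquad \cE_\mu(h)=\sum_A|A|\,\hat h(A)^2 .
\]
Moreover,
\[
\sum_{A\ne\emptyset}\frac{\lambda^{|A|}}{|A|}\le2\sum_{j=0}^r\binom rj\frac{\lambda^j}{j+1}\le\frac{4Z}{r\lambda}\le\frac{4Z}{\log Z}.
\]
By Cauchy--Schwarz, $\E_\mu(h-h(\emptyset))^2\le(1+4Z/\log Z)\,\cE_\mu(h)$. Adding the two cubes gives $1/\gamma\le5Z/\log Z$, that is, $T\le10nZ/\log Z$. For every $Z\in[n,2^{n/2}]$ we then have $T\le Z^4$, and so
\[
T_{rel}(P_{LS})\ge Z\ge\frac{\log T}{40}\cdot\frac Tn .
\]
\end{example}

\section{Layered Distributions in Machine Learning}\label{sec:ML}

\subsection{Markov Random Fields}
A pairwise Markov random field on a properly $m$-coloured graph is $m$-layered, with the colour classes as layers. Hard constraints on vertices and edges are expressed by vanishing factors.

\citet{GKZ} define bipartite distributions through conditional independence alone. By the Hammersley--Clifford theorem, every strictly positive distribution of that kind is $2$-layered. Their definition also admits distributions with zeros that do not factorize, and our theorem does not cover those.

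\subsection{Restricted/Deep Boltzmann Machines}
A Restricted Boltzmann Machine has $m=q=2$. So does a Deep Boltzmann Machine of any depth, once its odd and its even layers are grouped together. For all weights and biases, Theorem~\ref{thm:main} and the known bounds quoted in the introduction give
\[
\frac T4\le n\,T_{rel}(P_{LS})\le T\cdot\min\{n,\ C\log^5T\}.
\]
The middle term counts single-variable updates, so it is directly comparable with $T$.

For mixing times, \citet{GKZ} proved $T_{mix}(P_{LS})=O(\log\pi_{\min}^{-1})\,T_{mix}(P_{RU})$ and conjectured that the factor $\log\pi_{\min}^{-1}$ can be dropped. Suppose that $\log\pi_{\min}^{-1}=O(n)$ and that random updates mix in polynomial time. Corollary~\ref{cor:mix} then replaces this factor by $O(\log^5n)$.

\section{Concluding Remarks}

For pairwise models with bounded alphabet and boundedly many layers, the layerwise scan is slower than random updates by at most a power of $\log T$ in relaxation time. A polynomial slowdown can therefore occur only when both samplers take stretched-exponential time. We have not determined the best power, and Example~\ref{ex:hardcore} suggests that it may be $1$. The right dependence on $m$ and $q$ is also open.

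\end{document}
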